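# Learning the Kalman Policy for Singular Unknown Covariances at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to learn a steady-state Kalman gain when the dynamics are known and the noise covariances are unknown and possibly singular. Bier and Talebi recently proved convergence up to a regularization floor, with constants that depend on that floor. We remove this dependence by shaping the regularizer with a finite-horizon observability Gramian. From $M$ trajectories of length $T$ of an $n$-state system, our algorithm returns a stabilizing gain whose regularized cost is within a factor $\exp(O(n^2T^{-1}M^{-1/(4n)}))$ of the optimum. The bound is uniform over observable systems, covariances and regularization factors, and it is sharp in $n$, $M$ and $T$ simultaneously. The algorithm also adapts to the system. Its excess mean-squared error is $O(1/(MT))$ whenever an optimal stabilizing gain exists. If the system has invariant zeros on the unit circle, of largest order $k$, the excess is $O(T^{-1}M^{-1/(4k)})$, and we prove a matching lower bound at every such system.

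## I. Introduction

The Kalman filter [1] requires the noise covariances, and estimating them from measurements is the classical subject of adaptive filtering [2]. Established tools include autocovariance least squares [3], its weighted semidefinite version [4], and the measurement difference method [5]. Their analysis mainly concerns the bias, variance and consistency of the estimated covariances, rather than the finite-sample loss of the resulting filter.

A second approach uses duality with optimal control, where policy gradient methods converge globally [6]. Talebi, Taghvaei and Mesbahi [7] learned the Kalman gain in this way for positive definite covariances. The closest work to ours is that of Bier and Talebi [8], who treat singular covariances with a Riemannian regularizer. For accuracy $\eta$ and bounded noise, their Theorem 1 uses $\tilde O(1/\eta)$ trajectories of length $O(\ln(1/\eta))$ per gradient step. The gap to an optimal stabilizing gain then decays geometrically to a floor of order $\gamma_{\min}$. The stepsize and the hidden constants depend on $\gamma_{\min}$, which must itself shrink with $\eta$.

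Related results include consistency of prediction error methods over uniformly stable gains [9], and sample and regret bounds that assume a strictly stable optimal filter [10]–[12]. The online predictor of [13] needs no stability margin when the filter has real eigenvalues, but it does not return a gain. With singular covariances, an optimal stabilizing gain need not exist at all, because of zeros on the unit circle [14]. Such zeros have been studied asymptotically for scalar moving averages [15], and they are allowed in continuity estimates for spectral factorization [16]. To our knowledge, their effect on the number and length of the trajectories needed for learning has not been determined.

In this paper, we treat every observable system and every pair of positive semidefinite covariances. After formulating the problem (§II), we make four contributions. First, we introduce a regularizer that measures what a finite trajectory cannot resolve (§III). Second, we construct a covariance oracle whose relative accuracy does not depend on conditioning (§IV). Third, we prove the upper bounds stated in the abstract (§V). In the setting of [8], they give accuracy $\eta$ from a total of $O(1/\eta)$ trajectories of fixed length $8n$, with no floor. Fourth, we prove lower bounds (§VI), which also show that the sample sizes in [8] cannot extend to all singular covariances. We conclude in §VII.

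## II. Background and Problem Formulation

Let $(A,H)$ be a known observable pair, and consider
$$x(t+1)=Ax(t)+\xi(t),\qquad y(t)=Hx(t)+\omega(t),$$
with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^m$. We observe $y(0),\dots,y(T-1)$ on $M$ trajectories with arbitrary initial states.

The vectors $\nu(t)=(\xi(t),\omega(t))$ are independent across times and trajectories. They have mean zero and unknown covariance $\Theta_0=\operatorname{diag}(Q,R)\succeq0$. We assume that, for a known $\kappa\ge2$ and all symmetric $Z$,
$$\operatorname{Var}\big(\nu(t)^\top Z\nu(t)\big)\le\kappa\,\|\Theta_0^{1/2}Z\Theta_0^{1/2}\|_F^2. \tag{1}$$
Gaussian noise has $\kappa=2$. Any noise with bounded fourth moments satisfies (1) for some $\kappa$.

### A. Kalman Policy Parameterization

Write $A_L=A-LH$, and let $\mathcal S$ be the set of gains $L$ for which $A_L$ is Schur stable. Under $\Theta=\operatorname{diag}(Q,R)$, the steady-state mean-squared prediction error of $L\in\mathcal S$ is
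$$J(L,\Theta)=\operatorname{tr}[(Q+LRL^\top)Y_L]+\operatorname{tr}R,\qquad Y_L=\sum_{t\ge0}(A_L^\top)^tH^\top HA_L^t.$$
Put $J^\star(\Theta)=\inf_{L\in\mathcal S}J(L,\Theta)$ and $\Theta_\gamma=\Theta_0+\gamma I$. Up to the constant $\gamma m$, the function $J(L,\Theta_\gamma)$ is the regularized cost of [8]. Exchanging infima shows that $J^\star(\Theta_\gamma)\downarrow J^\star(\Theta_0)$ as $\gamma\downarrow0$.

For $\Theta\succ0$, the filtering Riccati equation has a stabilizing solution $X$ [17]. We write
$$\Sigma(\Theta)=HXH^\top+R,\qquad K(\Theta)=AXH^\top\Sigma^{-1},\qquad F=A-KH.$$

### B. The Dual System

A *path* is a sequence $w_t=(p_t,u_t)\in\mathbb C^{n+m}$ with $p_{t+1}=A^\top p_t+H^\top u_t$. Its *$\Theta$-cost* is $\sum_tw_t^*\Theta w_t$. For $\Theta\succ0$, set $v_t=u_t+K^\top p_t$. The Riccati equation gives the usual completion of squares,
$$w_t^*\Theta w_t=v_t^*\Sigma v_t+p_t^*Xp_t-p_{t+1}^*Xp_{t+1},\qquad p_{t+1}=F^\top p_t+H^\top v_t. \tag{2}$$

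Let $\mathcal P_v$ consist of the square-summable paths with $w_t=0$ for $t<0$ and $w_0=(0,v)$. The feedback $u_t=-L^\top p_t$, $t\ge1$, gives a member of $\mathcal P_v$ with transform $\sum_tw_tz^{-t}=\Phi_L(z)v$, where
$$\Phi_L(z)=\begin{bmatrix}(zI-A_L^\top)^{-1}H^\top\\ I-L^\top(zI-A_L^\top)^{-1}H^\top\end{bmatrix}.$$
With $\int$ denoting the mean over the unit circle, $J(L,\Theta)=\operatorname{tr}\int\Phi_L^*\Theta\Phi_L$. By (2), the least cost on $\mathcal P_v$ is $v^*\Sigma v$, attained by $L=K$.

For $|z|=1$, the columns of $\Phi_L(z)$ are a basis of $\mathcal V_z=\{(p,u):zp=A^\top p+H^\top u\}$. We write $\Theta|_z$ for the form $\Theta$ restricted to $\mathcal V_z$.

**Notation.** The constants $C,C_0,C_1,C_2$ are absolute, while $C_\star,c_\star>0$ depend only on $(A,H,Q,R)$. Unnumbered constants may change between occurrences. Put $d=(n+m)^2$ and $g(s)=s^{-1}-1+\ln s$. For Hermitian forms $E$ and $W\succ0$, let $E[w]$ be the value at $w$, and let $\|E\|_W=\|W^{-1/2}EW^{-1/2}\|_F$. Thus $\pm E\preceq\|E\|_WW$.

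The next two lemmas are classical in substance. The convexity statement is a special case of results in [18], and (3) is the Kolmogorov–Szegő formula.

**Lemma 1.** *If $\iota$ is linear, $W'\succ0$ and $W\circ\iota\preceq W'$, then $\|E\circ\iota\|_{W'}\le\|E\|_W$. Moreover, $\|E\|_W^2$ is convex in $W$.*

*Proof.* In orthonormal bases $\iota$ is a contraction, which proves the first claim. Along a line, simultaneous diagonalization gives $W=I+t\operatorname{diag}(\lambda_i)$. Then $\|E\|_W^2=\sum_{i,j}|E_{ij}|^2/[(1+t\lambda_i)(1+t\lambda_j)]$, and each nonzero term is log-convex in $t$. ∎

**Lemma 2.** *For $\Theta\succ0$ and $L\in\mathcal S$,*
$$\ln\det\Sigma(\Theta)=\int\ln\det(\Phi_L^*\Theta\Phi_L). \tag{3}$$
*If $\Theta'\succ0$ and $\Psi(z)$ is the matrix of $\Theta'|_z$ in a $\Theta|_z$-orthonormal basis, then*
$$\ln\frac{J(K(\Theta'),\Theta)}{J^\star(\Theta)}\le\int\operatorname{tr}g(\Psi). \tag{4}$$

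*Proof.* On $\mathcal V_z$ the terms of (2) containing $X$ cancel, so $\Phi_K^*\Theta\Phi_K=\Sigma$. Also $\Phi_L=\Phi_K\Xi$ with $\Xi=I+(K-L)^\top(zI-A_L^\top)^{-1}H^\top$. The determinant $\det\Xi=\det(zI-F)/\det(zI-A_L)$ is a ratio of monic stable polynomials. Hence $\int\ln|\det\Xi|=0$, which proves (3).

Let primes refer to $\Theta'$, and put $\Pi=\int\Phi_{K'}^*\Theta\Phi_{K'}$. Since $\Pi\succeq\Sigma$, we have $\Pi\preceq\det(\Sigma^{-1}\Pi)\,\Sigma$. By (3) and $\ln s\le s-1$,
$$\ln\det(\Sigma^{-1}\Pi)\le\operatorname{tr}(\Sigma'^{-1}\Pi)-m+\int\ln\det\Psi.$$
Finally, $\Phi_{K'}^*\Theta'\Phi_{K'}=\Sigma'$ gives $\operatorname{tr}(\Sigma'^{-1}\Pi)=\int\operatorname{tr}\Psi^{-1}$. ∎

## III. Finite-Horizon Regularization and the Algorithm

A *loop* of length $h$ is a path $w_0,\dots,w_{h-1}$ with $p_0=p_h=0$. Let $\mathcal U_h$ be the space of these loops, and let $\Gamma_h(\Theta)$ be the $\Theta$-cost as a form on $\mathcal U_h$. Padding with zeros turns a loop into a longer one of the same cost.

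For $\Theta\succ0$ and $\tau\ge n$, define $S_\tau(\Theta)$ and $P_\tau(\Theta)$ by
$$p^*S_\tau p=\min\{\Gamma_{2\tau}(\Theta)[w]:w\in\mathcal U_{2\tau},\ p_\tau=p\},\qquad P_\tau=\operatorname{diag}(S_\tau/\tau,\,0).$$
The constraint is feasible by observability. We call the minimizer the *optimal loop through $p$*; it is linear in $p$. The matrix $S_\tau$ is a finite-horizon analogue of Willems' gap between the extremal Riccati solutions [19]. By (2) and the minimum-energy steering formula,
$$S_\tau=G_\tau^{-1}+F^\tau G_\tau^{-1}(F^\tau)^\top,\qquad G_\tau=\sum_{t=0}^{\tau-1}(F^\top)^tH^\top\Sigma^{-1}HF^t. \tag{5}$$

The following estimate, in the spirit of Turán's power-sum inequalities, compares horizons without using a stability margin.

**Lemma 3.** *There is $C_0\ge1$ such that, for all $\Theta\succ0$ and $\tau'\ge\tau\ge n$,*
$$G_{\tau'}\preceq(C_0\tau'/\tau)^{2n-1}G_\tau,\qquad S_\tau\preceq(C_0\tau'/\tau)^{2n-1}S_{\tau'}.$$

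*Proof.* Put $\mu=\tau'/\tau$, $b=\lfloor\tau/n\rfloor$ and $N=\lceil\tau'/b\rceil\le3n\mu$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F^b$. Newton interpolation and the Cayley–Hamilton theorem give
$$F^{bj}=\sum_{i=0}^{n-1}c_{ji}\prod_{l=1}^{i}(F^b-\lambda_lI).$$
Here $c_{ji}$ is a divided difference of $z^j$ at $i+1$ points of the unit disc, so $|c_{ji}|\le\binom ji$. For $j<N$, the matrix $F^{bj}$ is therefore a combination of $I,F^b,\dots,F^{b(n-1)}$ whose coefficients have absolute sum at most $\sum_{i<n}(2N)^i/i!\le e^{6n}\mu^{n-1}$.

For $i<n$ we have $\|G_b^{1/2}F^{bi}x\|^2\le x^*G_\tau x$. Hence
$$x^*G_{\tau'}x\le\sum_{j<N}\|G_b^{1/2}F^{bj}x\|^2\le3ne^{12n}\mu^{2n-1}\,x^*G_\tau x,$$
which proves the first claim.

In particular, $(F^\tau)^\top G_\tau F^\tau\preceq G_{2\tau}\preceq C^nG_\tau$, that is, $\|G_\tau^{1/2}F^\tau G_\tau^{-1/2}\|^2\le C^n$. By (5), $G_\tau^{-1}\preceq S_\tau\preceq(1+C^n)G_\tau^{-1}$. The second claim now follows from the first. ∎

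### A. The learning algorithm

We keep the metric $\langle V,V'\rangle_{Y_L}=\operatorname{tr}[VV'^\top Y_L]$ used in [8] and penalize the squared length of $S_\tau^{1/2}$. The factor $\gamma$ serves only to make matrices invertible, and it may be arbitrarily small.

**Algorithm 1** (input: the data with $T\ge8n$, the bound $\kappa$, a failure probability $\delta\in(0,1)$, and $\gamma>0$).

1. Let $\tau$ be the largest of $2n,4n,8n,\dots$ with $4\tau\le T$. Set $\varepsilon=\big(C_1\kappa d\ln(2/\delta)/M\big)^{1/2}$.
2. Obtain $\hat\Theta\succeq\gamma I$ from the oracle of §IV.
3. Return $\hat L=K\big(\hat\Theta+6\varepsilon P_\tau(\hat\Theta)\big)$, which minimizes over $\mathcal S$ the cost
$$J(L,\hat\Theta)+\frac{6\varepsilon}{\tau}\operatorname{tr}[S_\tau(\hat\Theta)Y_L].$$

The output is stabilizing for every realization of the data.

## IV. Data-driven Covariance Oracle

For a real path with $p_0=0$ and a data segment of length $h$, summation by parts gives
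$$\langle w,y\rangle:=\sum_{t<h}u_t^\top y(h-1-t)=\sum_{t<h}w_t^\top\nu(h-1-t)+p_h^\top x(0). \tag{6}$$
Loops thus eliminate the state, as in [5], and disjoint segments give independent statistics. From $N$ disjoint segments $y^i$ we obtain an unbiased estimate of $\Gamma_h(\Theta_\gamma)$:
$$\hat\Gamma_h[w]=\frac1N\sum_{i=1}^N\langle w,y^i\rangle^2+\gamma\,\Gamma_h(I)[w].$$

For $h\ge2n$, let $\operatorname{Fit}(W)$ be the least-norm minimizer of $\|\Gamma_h(\Theta)-\hat\Gamma_h\|_W$ over block-diagonal $\Theta\succeq\gamma I$. A minimizer exists. Indeed, $p_n$ and $u_0$ can each be prescribed on a loop, so $\Gamma_h$ vanishes at no nonzero block-diagonal $\Theta\succeq0$, and the image of the feasible set is closed.

Iterating weighted least squares for a linear covariance model goes back to Anderson [20], and our gradual refinement of the weight follows the idea of recursive preconditioning [21]. We combine these with a doubling of the horizon. Let $j_0=\lceil\log_2(90(2C_0)^{2n-1})\rceil$, so that $n\le j_0\le Cn$. One *run* consists of three steps, and every estimate uses fresh segments.

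1. At $h=2n$, set $W=2\hat\Gamma_h$.
2. To pass from $h$ to $2h$, define $\bar W[w]=3\min\sum_{i=1}^3W[w^i]$. The minimum is over decompositions $w=w^1+w^2+w^3$ into loops of length $h$ starting at times $0$, $h/2$ and $h$. Set $W_0=2\bar W$ and
$$W_j=2\,\Gamma_{2h}(\operatorname{Fit}(W_{j-1}))+2^{1-j}\bar W,\qquad j=1,\dots,j_0.$$
The new weight is $W=W_{j_0}$.
3. On reaching $h=4\tau$, output $\operatorname{Fit}(W)$.

The oracle divides the trajectories among $\lceil8\ln(2/\delta)\rceil$ runs and applies the median rule of [22]. It returns the output whose smallest ball containing more than half of the outputs has the least radius. Distances are measured between the forms $\Gamma_{4\tau}(\cdot)$, in the metric $\|\ln(W^{-1/2}W'W^{-1/2})\|_F$ of [23, Ch. 6].

**Proposition 1 (Covariance Oracle).** *There are $C_1,C_2$ such that the following holds for every $\gamma>0$, with the batch sizes given in the proof. If*
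$$M\ge C_2\,\kappa n^2d\ln(2/\delta), \tag{7}$$
*then $\varepsilon\le1/7$ and, with probability at least $1-\delta$,*
$$\|\Gamma_{4\tau}(\hat\Theta-\Theta_\gamma)\|_{\Gamma_{4\tau}(\Theta_\gamma)}\le\varepsilon. \tag{8}$$

*Proof.* Write $\Gamma$ for the $\Theta_\gamma$-cost at the current length.

*One fit.* Inequality (1) extends to the stacked noise of a segment. To see this, expand a quadratic form into its diagonal terms and the terms $2\nu(s)^\top Z_{st}\nu(t)$ with $s<t$. All terms are uncorrelated, and the latter have variance $4\|\Theta_0^{1/2}Z_{st}\Theta_0^{1/2}\|_F^2$.

Suppose $W\succeq\Gamma$. In a $W$-orthonormal basis, the statistics (6) have covariance at most $I$. So each Frobenius-orthonormal coordinate of $\hat\Gamma_h-\Gamma$ has variance at most $\kappa/N$. The fit projects $\hat\Gamma_h$ onto a subspace of dimension at most $d$, and then onto a convex subset containing $\Gamma$. Consequently,
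$$\mathbb E\|\hat\Gamma_h-\Gamma\|_W^2\le\frac{\kappa(mh)^2}{N},\qquad \mathbb E\|\Gamma_h(\operatorname{Fit}(W))-\Gamma\|_W^2\le\frac{\kappa d}{N}. \tag{9}$$

*The weights.* Suppose that $\|\hat\Gamma_{2n}-\Gamma\|_\Gamma\le1/2$ in step 1, and that each fit in step 2 has error at most $1/12$ in its own weighted norm. We claim that $\Gamma\preceq W\preceq6\Gamma$ at every length. This is clear at $h=2n$.

Given $w\in\mathcal U_{2h}$, let $w^2$ be the optimal loop of length $h$ through $p_h$, started at time $h/2$. Lemma 3 gives $\Gamma[w^2]\le(2C_0)^{2n-1}\Gamma[w]$. The state of $w-w^2$ vanishes at time $h$, so it splits into two loops $w^1,w^3$ with $\Gamma[w^1]+\Gamma[w^3]\le2\Gamma[w]+2\Gamma[w^2]$. Thus $\bar W\preceq2^{j_0}\Gamma$. The triangle inequality gives $\bar W\succeq\Gamma$.

Put $Z_j=\Gamma+2^{-j}\bar W$. We have $Z_j\preceq W_j\preceq3Z_j$ for $j=0$. If this holds for $j-1$, the error of the next fit lies between $\pm Z_{j-1}/4$, hence between $\pm Z_j/2$, and so it holds for $j$. Since $Z_{j_0}\preceq2\Gamma$, the claim follows.

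*The batches.* Give length $4\tau2^{-l}$ a total of $j_0(l+1)^2N_0$ segments. In step 2 they are shared equally among the $j_0$ fits. Apply Markov's inequality to (9), conditionally on the success of the earlier estimates. The suppositions above then fail with probability at most $(288j_0+16n)\kappa d/N_0$. This is at most $1/8$ for $N_0=\lceil C\kappa nd\rceil$.

The lengths are dyadic and $\sum_{l\ge0}(l+1)^22^{-l}=12$. Placed in decreasing order of length, these segments therefore fit in $12j_0N_0$ trajectories. By (7), at least half of the run's trajectories remain for step 3. Since $\|\cdot\|_\Gamma\le6\|\cdot\|_W$, (9) shows that for large $C_1$ a run achieves (8) with radius $\varepsilon/12$, with probability at least $3/4$. Increasing $C_2$ ensures $\varepsilon\le1/7$.

*The median.* By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\delta$. Their outputs are within metric distance $\varepsilon/6$ of $\Gamma$. The selected output is then within distance $\varepsilon/2$, which implies (8). ∎

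## V. Convergence Analysis

The oracle controls only a finite horizon, whereas $J$ is a steady-state quantity. We first show that the regularizer bridges the two, and then bound what it costs.

**Proposition 2.** *Let $\Theta\succ0$ and $\tau\ge2n$. Let $B(z)$ be the matrix of $P_\tau(\Theta)|_z$ in a $\Theta|_z$-orthonormal basis.*

1. *If $\|\Gamma_{4\tau}(D)\|_{\Gamma_{4\tau}(\Theta)}\le\varepsilon$, then $\vartheta(z)=\big\|D|_z\big\|_{(\Theta+P_\tau)|_z}$ satisfies*
$$\vartheta\le2\varepsilon,\qquad\int\vartheta^2\le4\varepsilon^2/\tau.$$
2. *For $0<s\le1$,*
$$\int\ln\det(I+sB)\le Cn^2s^{1/(2n)}/\tau.$$

*Proof.* *Part 1.* Fix $|z|=1$ and put $z_j=ze^{2\pi\mathrm ij/\tau}$ for $0\le j<\tau$. For $a=(a_j)\in\bigoplus_j\mathcal V_{z_j}$, let $p$ be the state component of $\sum_ja_j$, and let $w^p$ be the optimal loop through $p$. Form a loop $\iota a$ of length $3\tau$ by concatenating:

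- the first half of $w^p$, which ends in state $p$;
- the path $\sum_jz_j^ta_j$, $0\le t<\tau$, which leads from $p$ to $z^\tau p$;
- the second half of $w^p$, multiplied by $z^\tau$.

The sinusoids are orthogonal over $\tau$ steps. Hence, for every symmetric $E$,
$$\Gamma_{3\tau}(E)[\iota a]=\tau\sum_ja_j^*Ea_j+\Gamma_{2\tau}(E)[w^p]. \tag{10}$$
For $E=\Theta$, this is the form $W[a]=\tau\sum_ja_j^*\Theta a_j+p^*S_\tau p$. Both $a\mapsto\iota a$ and $a\mapsto w^p$ are contractions from $W$ to $\Gamma_{4\tau}(\Theta)$. By Lemma 1 and (10), the form $\mathbf D[a]=\tau\sum_ja_j^*Da_j$ satisfies $\|\mathbf D\|_W\le2\varepsilon$.

Independent sign changes $a_j\mapsto\pm a_j$ leave $\mathbf D$ unchanged. The average of $W$ over these changes is $\tau\sum_ja_j^*(\Theta+P_\tau)a_j$. The convexity in Lemma 1 therefore gives $\sum_j\vartheta(z_j)^2\le4\varepsilon^2$. Keeping one term gives the first bound, and integrating over $z$ gives the second.

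*Part 2.* First take $s=1$, and let primes refer to $\Theta'=\Theta+P_\tau$. By (3), the integral equals $\Delta=\ln\det\Sigma'-\ln\det\Sigma$.

For a fixed surjection $\mathcal C$, the Schur complement formula shows that $\det(W|_{\ker\mathcal C})$ is a fixed multiple of $\det W\,\det(\mathcal CW^{-1}\mathcal C^*)$. Apply this to $\mathcal C:u\mapsto p_h$, where $p_0=0$, and to $W[u]=\sum_{t<h}v_t^*\Sigma v_t$. The map $u\mapsto v$ is unit triangular, so $\det W=(\det\Sigma)^h$. Also $\mathcal CW^{-1}\mathcal C^*=G_h$. By (2), for $h\ge n$,
$$\Delta_h:=\ln\frac{\det\Gamma_h(\Theta')}{\det\Gamma_h(\Theta)}=h\Delta+\ln\frac{\det G_h'}{\det G_h}.$$

Clearly $\Delta_h\ge0$. On $\mathcal U_\tau$, each form $w\mapsto p_t^*S_\tau p_t$ has rank at most $n$. It is dominated by $\Gamma_\tau(\Theta)$, since padding moves $p_t$ to the middle of a loop of length $2\tau$. Thus
$$\Delta_\tau\le\operatorname{tr}[\Gamma_\tau(\Theta)^{-1}\Gamma_\tau(P_\tau)]\le n.$$
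Take $h=\lfloor\tau/2\rfloor$ and subtract the identities for $\tau$ and $h$. Using $G'_\tau\succeq G'_h$ and Lemma 3,
$$(\tau-h)\Delta\le n+\ln\frac{\det G_\tau}{\det G_h}\le Cn^2.$$

For general $s$, put $\tau'=\max\{\tau,\lfloor\tau s^{-1/(2n)}/C_0\rfloor\}$. Lemma 3 gives $sP_\tau\preceq P_{\tau'}$, and $\tau'\ge\tau s^{-1/(2n)}/(2C_0)$. The case $s=1$ at horizon $\tau'$ completes the proof. ∎

To obtain the rate of a particular system, consider its Rosenbrock pencil
$$\mathcal R(z)=\begin{bmatrix}A^\top-zI&H^\top\\Q^{1/2}&0\\0&R^{1/2}\end{bmatrix}.$$
The *critical index* $k$ is the largest multiplicity of a root of modulus one in a nonzero diagonal entry of its Smith form. We set $k=0$ if there is no such root. Every minor has degree at most $n$, so $k\le n$. For example, a constant observed in noise ($A=H=R=1$, $Q=0$) has $k=1$.

**Proposition 3.** *Let $0<\gamma,s\le1$, and define $B$ as in Proposition 2 with $\Theta=\Theta_\gamma$. If $k\ge1$, then*
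$$\int\operatorname{tr}g(I+sB)\le C_\star s^{1/(2k)}/\tau,\qquad J^\star(\Theta_\gamma)-J^\star(\Theta_0)\le C_\star\gamma^{1/(2k)}.$$
*If $k=0$, the right-hand sides are $C_\star s^2/\tau$ and $C_\star\gamma$.*

*Proof.* By observability, $[A^\top-zI,\ H^\top]$ has full row rank for all $z\in\mathbb C$. Two applications of the Smith form [24, Ch. 6] give a unimodular polynomial matrix $[V_1,V_2]$ such that
$$[A^\top-zI,\ H^\top]\,[V_1,V_2]=[I,0],\qquad\Theta_0^{1/2}V_2=U\operatorname{diag}(\chi_1,\dots,\chi_m). \tag{11}$$
Here $U$ and $V_2$ have polynomial left inverses $U^+$ and $V_2^+$. The Smith form of $\mathcal R$ has diagonal $(1,\dots,1,\chi_1,\dots,\chi_m)$. Let $\chi_1,\dots,\chi_r$ be the nonzero $\chi_i$, and let $q\ge1$ bound the degrees of $V_2$ and $V_2^+$.

Let $\sigma$ be the forward shift. The square-summable paths are exactly the sequences $w=V_2(\sigma)\ell$ with $\ell$ square-summable, and then $\ell=V_2^+(\sigma)w$. For $|z|=1$ and $a=V_2(z)c$,
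$$a^*\Theta_\gamma a\asymp\sum_i(|\chi_i(z)|^2+\gamma)|c_i|^2, \tag{12}$$
with constants independent of $z$ and $\gamma$. By Parseval's identity, the cost of $w$ is likewise comparable to $\sum_i(\|\chi_i(\sigma)\ell^i\|^2+\gamma\|\ell^i\|^2)$.

Let $\varrho(z)$ be the distance from $z$ to the unit-circle roots of $\chi_1\cdots\chi_r$, with $\varrho=1$ if $k=0$. On the circle, away from these roots, we have for $i\le r$
$$|\chi_i|\ge c_\star\varrho^k,\qquad|\chi_i^{(j)}|\le C_\star|\chi_i|\,\varrho^{-\min(j,k)}. \tag{13}$$

*First bound.* By Lemma 3 we may assume $\tau\ge4q$. Fix a smooth function $\phi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $2q\le b\le\tau/2$, put $\ell_t=z^t\phi(t/b)c$. Then $w=V_2(\sigma)\ell$ is supported in $|t|<\tau$ and has $w_0=a$. Taylor's formula gives
$$\chi_i(\sigma)\ell^i_t=c_iz^t\sum_j\frac{z^j\chi_i^{(j)}(z)}{j!}(\sigma-1)^j\phi(t/b).$$
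The $j$th difference is $O(b^{-j})$. By (12) and (13), $w$ has cost at most $C_\star b\,(1+(b\varrho)^{-2k})\,a^*\Theta_\gamma a$. The definition of $S_\tau$ now yields
$$\|B(z)\|\le C_\star(b/\tau)\big(1+(b\varrho)^{-2k}\big).$$

Choose $b=\min\{\tau/2,4q/\varrho\}$. If $k=0$, then $\|B\|\le C_\star/\tau$. Otherwise $\|B\|\le C_\star[(\tau\varrho)^{-1}+(\tau\varrho)^{-2k}]$. We have $g(1+x)\le\min\{x^2,\ln(1+x)\}$ for $x\ge0$. This settles $k=0$, and for $k\ge1$ it bounds the integral by
$$\frac{C_\star}{\tau}\left[\int_0^1\ln(1+C_\star sx^{-2k})\,dx+\int_1^\infty\frac{s^2}{x^2}\,dx\right]\le\frac{C_\star s^{1/(2k)}}{\tau}.$$

*Second bound.* Let $w=V_2(\sigma)\ell$ minimize the $\Theta_\gamma$-cost on $\mathcal P_v$, where $\|v\|=1$. Its transform $\hat w$ satisfies $\hat w^*\Theta_\gamma\hat w=v^*\Sigma(\Theta_\gamma)v\le C_\star$ pointwise. Put $\theta=1/(2k)$ if $k\ge1$ and $\theta=1$ if $k=0$. By (12) and (13),
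$$\|\ell^i\|^2\le C_\star\int(|\chi_i|^2+\gamma)^{-1}\le C_\star\gamma^{\theta-1}\qquad(i\le r).$$

The sequence $\ell$ vanishes for $t<-q$. For such sequences, the condition $V_2(\sigma)\ell\in\mathcal P_v$ is a finite linear system in $\ell_{-q},\dots,\ell_q$ that does not involve $\gamma$. Keep the first $r$ components of $\ell$. Replace the others by the least-norm solution of this system, extended by zero. The resulting $w'\in\mathcal P_v$ has the same $\Theta_0$-cost as $w$, and $\|w'\|^2\le C_\star\gamma^{\theta-1}$. Optimality forces $\|w\|\le\|w'\|$.

Hence $J(K(\Theta_\gamma),I)\le C_\star\gamma^{\theta-1}$. Evaluating the $\Theta_\gamma$-cost at $K(\Theta_{\gamma/2})$ gives $J^\star(\Theta_\gamma)-J^\star(\Theta_{\gamma/2})\le C_\star\gamma^\theta$. Summing over $\gamma,\gamma/2,\gamma/4,\dots$ finishes the proof. ∎

We can now state the main result.

**Theorem 1.** *Let $(A,H)$ be observable and $Q,R\succeq0$. Assume (1), (7) and $T\ge8n$. For every $\gamma>0$, Algorithm 1 returns $\hat L\in\mathcal S$, and the following hold with probability at least $1-\delta$.*

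1. *With an absolute constant $C$,*
$$\ln\frac{J(\hat L,\Theta_\gamma)}{J^\star(\Theta_\gamma)}\le\frac{Cn^2}{T}\left(\frac{\kappa d\ln(2/\delta)}{M}\right)^{1/(4n)}.$$
2. *If $\gamma\le M^{-1}T^{-2n}$, then*
$$J(\hat L,\Theta_0)-J^\star(\Theta_0)\le\begin{cases}\dfrac{C_\star\kappa\ln(2/\delta)}{MT},&k=0,\\[3mm]\dfrac{C_\star}{T}\left(\dfrac{\kappa\ln(2/\delta)}{M}\right)^{1/(4k)},&k\ge1.\end{cases}$$

*Proof.* Assume (8), and put $D=\hat\Theta-\Theta_\gamma$. Work in a $\Theta_\gamma|_z$-orthonormal basis, and let $\hat B$ be the matrix of $P_\tau(\hat\Theta)|_z$. By (8) and the definition of $S_\tau$, we have $\frac67B\preceq\hat B\preceq\frac87B$. Proposition 2(1) then gives
$$D|_z=(I+\hat B)^{1/2}E\,(I+\hat B)^{1/2},\qquad\|E\|_F\le3\varepsilon,\qquad\int\|E\|_F^2\le9\varepsilon^2/\tau.$$

The gain $\hat L$ is optimal for a model whose matrix in (4) is $\Psi=\Psi_0+D|_z$, where $\Psi_0=I+6\varepsilon\hat B$. Write
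$$\Psi=\Psi_0^{1/2}(I+Z)\Psi_0^{1/2},\qquad Z=\Lambda^{1/2}E\Lambda^{1/2},\qquad\Lambda=(I+\hat B)\Psi_0^{-1}.$$
We have both $\Lambda\preceq I/(6\varepsilon)$ and $\Lambda\preceq I+(I-\Psi_0^{-1})/(6\varepsilon)$. Therefore
$$\|Z\|\le\tfrac12,\qquad\|Z\|_F\le\|E\|_F+\tfrac12\|I-\Psi_0^{-1}\|_F.$$
Direct expansion gives
$$\operatorname{tr}g(\Psi)=\operatorname{tr}g(\Psi_0)+\operatorname{tr}g(I+Z)+\operatorname{tr}\big[(I-\Psi_0^{-1})(I-(I+Z)^{-1})\big].$$
Now use $g(1+x)\le2x^2$ for $|x|\le\frac12$, the bound $(1-1/x)^2\le2g(x)$ for $x\ge1$, and the Cauchy–Schwarz inequality. They yield $\operatorname{tr}g(\Psi)\le C(\|E\|_F^2+\operatorname{tr}g(\Psi_0))$. Since $g$ increases on $[1,\infty)$, (4) gives
$$\ln\frac{J(\hat L,\Theta_\gamma)}{J^\star(\Theta_\gamma)}\le\frac{C\varepsilon^2}{\tau}+C\int\operatorname{tr}g(I+7\varepsilon B). \tag{14}$$

Part 1 follows from Proposition 2(2), since $g(1+x)\le\ln(1+x)$ for $x\ge0$ and $\tau>T/8$.

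For part 2, Proposition 3 bounds (14) by $C_\star\varepsilon^2/T$ if $k=0$, and by $C_\star\varepsilon^{1/(2k)}/T$ otherwise. These quantities and $J^\star(\Theta_\gamma)$ are at most $C_\star$, so the same bounds hold for $J(\hat L,\Theta_\gamma)-J^\star(\Theta_\gamma)$. Finally, use $J(\hat L,\Theta_0)\le J(\hat L,\Theta_\gamma)$ and the second bound of Proposition 3. By the choice of $\gamma$, that term is absorbed in the stated rates. ∎

**Remark 1 (Comparison with [7], [8]).** If an optimal gain exists in $\mathcal S$, as in [7] and [8], then $k=0$ by (16) below. Part 2 with $T=8n$ then gives accuracy $\eta$ from $O(\eta^{-1}\ln(2/\delta))$ measurements in total. This remains true for bounded noise that is only uncorrelated in time. In that case, give each segment its own trajectory. Then (9) holds when $\kappa$ bounds the fourth moment of the norm of a trajectory's whitened noise, and the rest of the proof is unchanged.

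**Remark 2 (Few trajectories).** Initial states play no role, so long trajectories may be cut into pieces to meet (7). For fixed $n,m,\kappa,\delta$, the rates of Theorem 1 therefore hold for all $M\ge1$ once $T$ exceeds a constant.

## VI. Lower Bounds

In this section the noise is Gaussian, $x(0)=0$, $M\ge1$ and $T\ge n$. A gain outside $\mathcal S$ has infinite cost.

**Theorem 2.**

1. *For each $n$ there is an observable pair with $m=1$ such that every estimator $\hat L$ satisfies, for some $\Theta_0$ and with probability at least $0.3$,*
$$\ln\frac{J(\hat L,\Theta_0)}{J^\star(\Theta_0)}\ge\frac{n^2}{500\,TM^{1/(4n)}}.$$
2. *For each system with $k\ge1$ there is $\bar Q\succeq0$ with the following property. Put $\lambda=M^{-1/2}T^{-2k}$ and $\Theta'=\operatorname{diag}(Q+\lambda\bar Q,R)$. Every estimator satisfies, for some $\Theta\in\{\Theta_0,\Theta'\}$ and with probability at least $0.3$,*
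$$J(\hat L,\Theta)-J^\star(\Theta)\ge\frac{c_\star}{TM^{1/(4k)}}.$$

*Proof.* We use Le Cam's two-point method [25]. Suppose that, under two hypotheses, a trajectory is the same linear image of $\mathcal N(0,I)$ and of $\mathcal N(0,I+\mathcal K)$, where
$$\mathcal K\succeq0,\qquad\operatorname{tr}\mathcal K\le M^{-1/2}. \tag{15}$$
The Kullback–Leibler divergence of the second data law from the first is at most $M\|\mathcal K\|_F^2/4\le1/4$. By Pinsker's inequality, every test errs with probability at least $(1-8^{-1/2})/2>0.3$ under one hypothesis. It then suffices to show that no gain is accurate under both.

*Part 1.* Let $A$ be the upper Jordan block with eigenvalue $1$, and let $H=\mathbf e_1^\top$, $R=1$ and $Q=a^{2n}\mathbf e_n\mathbf e_n^\top$. Write $J_a$ for the corresponding cost. We compare the parameter $0$ with
$$a=\frac{n}{2eTM^{1/(4n)}}\le1.$$
Since $HA^j\mathbf e_n=\binom j{n-1}$, condition (15) holds:
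$$\operatorname{tr}\mathcal K\le a^{2n}\big(T^n/(n-1)!\big)^2\le(2eTa/n)^{2n}=M^{-1/2}.$$

For this system, $\Phi_L^*\Theta_0\Phi_L=(|z-1|^{2n}+a^{2n})/|\det(zI-A_L)|^2$. Letting $\gamma\downarrow0$ in (3) gives
$$\ln J_a^\star=\int\ln\big(1+a^{2n}|z-1|^{-2n}\big).$$
We have $2|t|/\pi\le|e^{\mathrm it}-1|\le|t|$ on $[-\pi,\pi]$, and $\int_0^\infty\ln(1+x^{-2n})\,dx=\pi/\sin(\pi/2n)\le\pi n$. Restricting to $|t|\le a$ for the lower bound, we obtain for every $a\in[0,1]$
$$2na/\pi\le\ln J_a^\star\le\pi na/2.$$

Suppose that one gain $L$ is within a factor $e^\eta$ of optimal at both $0$ and $a$. Put $\mu=1/25$. Since the cost is affine in $Q$,
$$e^{2\mu na/\pi}\le J_{\mu a}(L)\le e^\eta\big[1+\mu^{2n}(e^{\pi na/2}-1)\big]\le e^\eta\big[1+\tfrac\pi2e^{\pi/2}\mu^2na\big].$$
The last step uses $e^x-1\le xe^x$, $a\le1$ and $\mu^2e^{\pi/2}\le1$. Taking logarithms gives $\eta>na/80$, which exceeds the stated bound.

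*Part 2: the perturbation.* Let $z_0$ be a unit-circle root of multiplicity $k$ of a nonzero $\chi_i$ in (11). Working modulo $(z-z_0)^k$, choose polynomial rows of degree less than $k$ with
$$\beta\equiv\mathbf e_i^\top U^+,\qquad\alpha\equiv-\beta\,\Theta_0^{1/2}V_1.$$
By (11), $[\alpha,\beta]\mathcal R[V_1,V_2]\equiv0$, and so $[\alpha,\beta]\mathcal R\equiv0$. This row has degree at most $k$, and its last $m$ entries have degree less than $k$. It therefore equals $(z-z_0)^k[f^*,0]$ for a constant $f\in\mathbb C^n$. Thus every path satisfies
$$(\sigma-z_0)^kf^*p=\beta(\sigma)\,\Theta_0^{1/2}w.$$

For paths that vanish at negative times, solving this recursion gives $(f^*p_t)_{t<T}=\mathcal T(\Theta_0^{1/2}w_t)_{t<T}$. The matrix $\mathcal T$ has entries $O(T^{k-1})$, so $\|\mathcal T\|_F^2\le C_\star T^{2k}$. Set $\bar Q=c\operatorname{Re}(ff^*)$ with $c>0$. By (6), the two hypotheses have the required form with $\mathcal K=c\lambda\operatorname{Re}(\mathcal T^*\mathcal T)$. Choose $c$, independently of $M$ and $T$, so that (15) holds and $\bar Q\preceq I$.

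*Part 2: accurate gains are sensitive.* We claim that, for all $L\in\mathcal S$ and all sufficiently small $s>0$,
$$J(L,\Theta_0)-J^\star(\Theta_0)\le s\quad\Longrightarrow\quad\operatorname{tr}[\bar QY_L]\ge c_\star s^{1-2k}. \tag{16}$$

Let $\mathcal H$ be the $\ell^2$-closure of $\Theta_0^{1/2}\bigcup_v\mathcal P_v$. Then $\sigma^{-1}\mathcal H$ is the closure of $\Theta_0^{1/2}\mathcal P_0$. For $w\in\mathcal P_v$, the projection of $\Theta_0^{1/2}w$ onto $\mathcal W=\mathcal H\ominus\sigma^{-1}\mathcal H$ depends only on $v$. Write its transform as $\Omega(z)v$. These projections fill $\mathcal W$, and their squared norms are the infimal $\Theta_0$-costs on $\mathcal P_v$. Letting $\gamma\downarrow0$ shows that $J^\star(\Theta_0)=\int\|\Omega\|_F^2$. Hence
$$J(L,\Theta_0)-J^\star(\Theta_0)=\int\|\Theta_0^{1/2}\Phi_L-\Omega\|_F^2. \tag{17}$$

Since $\bigcap_j\sigma^{-j}\mathcal H=\{0\}$, we have the Wold decomposition $\mathcal H=\bigoplus_{j\ge0}\sigma^{-j}\mathcal W$. Orthogonality makes $\Omega^*\Omega$ constant almost everywhere. Completeness puts the transform of every member of $\mathcal H$ in the range of $\Omega(z)$ almost everywhere.

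Apply this to the path with transform $z^{-q}V_2(z)\mathbf e_i$. It shows that $U(z)\mathbf e_i$ lies in the range of $\Omega(z)$. The least-norm preimage is bounded, because the singular values of $\Omega(z)$ are constant. As $\beta(z_0)U(z_0)\mathbf e_i=1$, we obtain $\|\beta\Omega\|\ge c_\star$ almost everywhere on an arc around $z_0$.

Consider a subarc centered at $z_0$ whose length is a sufficiently large constant times $s$. By (17) and Markov's inequality, on at least half of it,
$$|z-z_0|^k\,\|[f^*,0]\Phi_L\|=\|\beta\,\Theta_0^{1/2}\Phi_L\|\ge c_\star/2.$$
Since $\operatorname{tr}[\bar QY_L]=c\int\|[f^*,0]\Phi_L\|^2$, claim (16) follows.

*Part 2: conclusion.* Proposition 3 gives $J^\star(\Theta')\le J^\star(\Theta_\lambda)\le J^\star(\Theta_0)+C_\star\lambda^{1/(2k)}$. Take $s=\mu\lambda^{1/(2k)}$ with a small constant $\mu$. By (16), any gain with excess at most $s$ under $\Theta_0$ satisfies
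$$J(L,\Theta')-J^\star(\Theta')\ge(c_\star\mu^{1-2k}-C_\star)\lambda^{1/(2k)}>s.$$
Since $\lambda^{1/(2k)}=T^{-1}M^{-1/(4k)}$, the proof is complete. ∎

For $m=1$, Gaussian noise and $\delta=1/4$, the factor $(\kappa d\ln(2/\delta))^{1/(4n)}$ is bounded by an absolute constant. Letting $\gamma\downarrow0$ therefore shows that Theorem 1(1) is sharp in $n$, $M$ and $T$.

Theorem 1(2) is sharp at every system with $k\ge1$, and Algorithm 1 attains that rate under both hypotheses. Indeed, (15) gives $\Gamma_{2\tau}(\Theta')\preceq2\Gamma_{2\tau}(\Theta_0)$. Under $\Theta'$, the norm $\|B\|$ thus at most doubles, and the regularization bias is at most $C_\star(\gamma+\lambda)^{1/(2k)}$. In particular, trajectories of length $O(\ln(1/\eta))$ reach accuracy $\eta$ under both hypotheses only if $M=\tilde\Omega(\eta^{-4k})$.

## VII. Conclusions

Rank deficiency of the noise covariances does not by itself slow the learning of a Kalman gain. The rate is $1/(MT)$ unless the system has invariant zeros on the unit circle, and zeros of order $k$ change it to $T^{-1}M^{-1/(4k)}$. One algorithm attains all these rates, and the worst-case dependence $n^2$, without knowing $k$.

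Unlike the method of [8], the algorithm is not a stochastic gradient scheme. It solves $O(n\ln T\ln(2/\delta))$ convex least-squares problems and two Riccati equations, and we have assumed that these are solved exactly. We have not optimized the absolute constants or the threshold (7), and we claim no lower bound for $k=0$. Whether a first-order method attains the same rates remains open.
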